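# The Cost of Estimating the Logging Policy in Variance-Optimal Doubly-Robust Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRUnknown estimator of Lee and Paik (2024) fits a value model while accounting for the estimation of the logging policy, and has the smallest asymptotic variance in its class. We determine how many samples any estimator needs to deliver this variance in contextual bandits. The answer depends on an angle $\theta$ between the two models. With a known logging policy, a number independent of $\theta$ suffices. With $d$ unknown logging parameters, the optimal number is of order $(d/s)\log(1/\theta)$ for $s$-smooth scores and $d\log\log(1/\theta)$ for analytic ones. Hence no estimator attains the variance uniformly, even with one logging parameter, two actions and a constant value model. A new doubly-robust estimator achieves both orders. Estimators that are linear in the rewards need exponentially more samples, and DRUnknown needs at least order $\theta^{-2}$ even in a logistic model.

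## 1 Introduction

Off-policy evaluation (OPE) estimates the expected reward of a target policy from decisions logged under another policy. When the logging probabilities were not recorded, they are usually fitted from a parametric model. Classical asymptotics says that this costs nothing and can even reduce the variance (Robins et al., 1994; Henmi and Eguchi, 2004).

Lee and Paik (2024), extending Cao et al. (2009), exploit this effect. A value model supplies one family of control variates, and the scores of the logging model supply another. Their estimator, DRUnknown, optimizes over both jointly. Its guarantee holds at each fixed distribution as the sample size grows, and they leave its finite-sample behavior open.

Joint optimization can gain most when the two families nearly coincide. Large coefficients of opposite sign then produce a direction that neither family offers alone. This direction is sensitive to the logging parameter, which is only estimated. We ask whether the gain can be realized, and at what sample size.

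Our contributions are the following.

- We find the optimal sample size up to a universal constant as the angle $\theta$ between the families tends to zero. The result is sharp in the dimension, smoothness, overlap and accuracy.
- We show that estimating a single regular logging parameter can be worse than knowing it at every large sample size, when the goal is the variance of DRUnknown.
- We find the corresponding rates for *weighting estimators*, meaning those affine in the rewards.
- We give a logistic example with $d$ parameters in which DRUnknown delivers at most a fraction $1/(d-1)$ of its promised gain when $n\ll\theta^{-2}$. For such models our estimator needs a sample size independent of $\theta$.

The table shows the required sample sizes, with $L=\log(1/\theta)$.

| Logging model | Parameter known | Unknown, best estimator | Unknown, best weighting estimator |
|---|---|---|---|
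| Analytic | $O(1)$ | $d\log L$ | $(L/\log L)^d$ |
| $s$-smooth score | $O(1)$ | $dL/s$ | $\theta^{-2d/(s(d+2))+o(1)}$ |

## 2 Problem Setup

### 2.1 Contextual Bandits

We observe $n$ independent records $(x,a,r)$. The context $x$ has an unknown law. The action $a$ is drawn from $\mu_{\phi_\star}(\cdot|x)$ on a finite set, and the reward has mean $Q(x,a)$. For a known target policy $\pi$, put $V(x)=\sum_a\pi(a|x)Q(x,a)$ and $V^\pi=\mathbb E V(x)$.

The logging model $\mu_\phi>0$ is indexed by $\Phi=[-1/4,1/4]^d$, and $\phi_\star$ is an interior point. Write $\rho_\phi=\pi/\mu_\phi$ and $S_\phi=\nabla_\phi\log\mu_\phi$. We drop the subscript at $\phi_\star$.

The value model is $Q_\beta=\beta^\top g$, where $g(x,a)\in\mathbb R^p$ is square integrable. It may be misspecified. Estimators are given both models. We write $\|\cdot\|$ for the $L^2$ norm under the law of a record.

### 2.2 Off-Policy Evaluation Problem

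**Assumption 1 (Overlap).** $|r|\le1$, and $\rho_\phi\le W$ for all $\phi\in\Phi$.

**Assumption 2 (Identifiability).** For all $\phi\in\Phi$,
$$\mathbb E\sum_a\Big(\sqrt{\mu_\phi(a|x)}-\sqrt{\mu(a|x)}\Big)^2\ge|\phi-\phi_\star|^2/\Lambda .$$

In particular, the Fisher information is at least $(4/\Lambda)I$. We consider three classes of instances satisfying these assumptions. All derivative bounds are uniform in $(\phi,x,a)$.

- **Smooth**, for an integer $s\ge1$: the partial derivatives of $\log\mu_\phi$ of orders $1,\dots,s+1$ are bounded by $\Lambda$.
- **Analytic**: those of every order $k\ge1$ are bounded by $\Lambda^kk!$.
- **Softmax**: smooth with $s=1$, with at most $K$ actions and $\mu_\phi(a|x)\propto\exp(\phi^\top x_a)$ for action features $x_a$.

Constants $c,C>0$ depend only on $d,p,W,\Lambda,s,K$ unless stated otherwise. The $o(1)$ terms in upper bounds are uniform over the class.

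## 3 Previous Methods for Off-Policy Evaluation

### 3.1 Standard Methods and Lower Bounds

Inverse probability weighting (IPW) averages $\rho r$, and doubly-robust (DR) estimators subtract a control variate built from a value model. Rubin and van der Laan (2008), Farajtabar et al. (2018, MRDR) and Kallus and Uehara (2019) choose it to minimize the variance under a known logging policy.

Robins and Ritov (1997) showed that an efficiency bound can be attainable pointwise but not uniformly when the regression function is unrestricted. Our lower bound borrows their device of randomizing rewards over many rare contexts. Wang et al. (2017) and Mou et al. (2022) give finite-sample lower bounds for a known logging policy.

The closest results on unknown logging policies concern growing models. Ma et al. (2022) prove a gap between known and unknown policies that grows with the number of actions. Su et al. (2023) study estimated propensities in growing dimension. Here both dimensions are fixed, overlap is uniform, and $\phi_\star$ is regularly estimable. We know of no earlier separation in this setting.

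### 3.2 Doubly-Robust Evaluation with Unknown Logging Policy

Define the control variates
$$u_{\beta,c,\phi}(x,a)=\rho_\phi Q_\beta(x,a)-\sum_{a'}\pi(a'|x)Q_\beta(x,a')+c^\top S_\phi(x,a),$$
and, for $B\in[1,\infty]$, the variances
$$\sigma_B^2=\min\big\{\operatorname{Var}(\rho r-u_{\beta,c,\phi_\star}):\ \|\rho Q_\beta\|\le B,\ c\in\mathbb R^d\big\}.$$
The asymptotic variance of DRUnknown is $\sigma_\star^2=\sigma_\infty^2$.

The **angle** of an instance is
$$\inf_{\beta,c,h:\ \|\rho Q_\beta\|>0}\frac{\|\rho Q_\beta-c^\top S-h(x)\|}{\|\rho Q_\beta\|}.$$
This is the sine of the smallest angle between the weighted value model and the tangent space for the law of $(x,a)$. Small angles occur naturally. If a softmax logging model and a linear value model share their features, as in the simulation of Lee and Paik, the angle vanishes at $\pi=\mu$.

The optimal control variate is a projection of $\rho r$, so its norm is at most $\sqrt W$. An angle of at least $\theta$ therefore implies
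$$\sigma_\star^2=\sigma_B^2\quad\text{for }B=\sqrt W/\theta. \tag{1}$$

Fix $\varepsilon\in(0,1/10]$. The **burn-in** of an estimator $\widehat V$ is the least $N$ such that
$$n\,\mathbb E(\widehat V-V^\pi)^2\le\sigma_\star^2+\varepsilon$$
for all $n\ge N$ and all instances in the class with angle at least $\theta$. Let $N(\theta)$ be the least burn-in of any estimator.

Let $N_{\rm lin}(\theta)$ be the least burn-in of a weighting estimator, whose coefficients may depend arbitrarily on all contexts and actions. With a linear value model, IPW, least-squares DR, MRDR and DRUnknown are all weighting estimators.

## 4 Proposed Method: DRSearch

### 4.1 DRSearch for Contextual Bandits

DRUnknown uses one estimate of $\phi$ both in the importance weights and in the control variate. DRSearch treats the second occurrence as a free parameter. It has two tuning constants, $B\in[1,\infty]$ and a small $\tau>0$.

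**Step 1 (pilot).** Set aside $n_0=\lceil n/\log n\rceil$ records, and let $\tilde\phi$ maximize their likelihood over $\Phi\cap n^{-1}\mathbb Z^d$. Tildes denote evaluation at $\tilde\phi$. Index the other records by $i=1,\dots,n_1$.

**Step 2 (candidates).** Using their contexts alone, define
$$\|u\|_n^2=\frac1{n_1}\sum_i\sum_a\mu_0(a|x_i)u(x_i,a)^2,$$
$$\mathcal U=\big\{u=u_{\beta,c,\phi}:\ \phi\in\Phi,\ \|\rho_0Q_\beta\|_n\le B/\tau,\ |c|\le B/\tau,\ \|u\|_n\le1/\tau\big\}.$$
Here $\mu_0$ and $\rho_0$ refer to $\phi=0$. Let $[u]$ denote $u$ clipped to $[-2W,2W]$. Let $\mathcal N$ be a smallest $\tau$-net of $\{[u]:u\in\mathcal U\}$ in $\|\cdot\|_n$, made of functions bounded by $2W$.

**Step 3 (aggregation).** Put
$$y_i(u)=\tilde\rho_ir_i-u(x_i,a_i)+\sum_a\tilde\mu(a|x_i)u(x_i,a).$$
Let $u_i$ be the average of the $u\in\mathcal N$ with weights proportional to $\exp\{-\sum_{j<i}y_j(u)^2/(50W^2)\}$. Set $y_i=y_i(u_i)$.

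**Step 4 (score correction).** Starting from $c_1=0$, set
$$\psi_i=y_i-c_i^\top\tilde S_i,\qquad c_{i+1}=c_i+n^{-1/2}\psi_i\tilde S_i,\qquad \bar\psi=\frac1{n_1}\sum_i\psi_i .$$

**Step 5 (safeguard).** Fit $Q_\beta$ by least squares on the pilot records and clip it to $[-1,1]$. Let $\widehat V_0$ be the ordinary DR average over the other records, using this fit and $\tilde\phi$. Output the point of $[\widehat V_0-n^{-1/4},\widehat V_0+n^{-1/4}]$ nearest to $\bar\psi$.

Step 4 removes the effect of the pilot error for any sequentially chosen control variates.

**Proposition 1 (Score correction).** Suppose that $y_i=y_i(u_i)$, where $u_i$ is determined by the pilot records, all contexts, and the records before $i$. If $\sum_iy_i^2\le25W^2n$ always, then
$$n\,\mathbb E(\bar\psi-V^\pi)^2\le\frac1{n_1}\mathbb E\sum_iy_i^2-(V^\pi)^2+o(1).$$

**Proposition 2 (Size of the net).** For every sample, $\log|\mathcal N|\le H$, where
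$$H=\begin{cases}(d/s)\log B+C_\tau&\text{(smooth)},\\ 2d\log\log(3B)+C_\tau&\text{(analytic)},\\ C_\tau&\text{(softmax, including }B=\infty).\end{cases}$$
The constant $C_\tau$ may also depend on $\tau$. If $\mathcal U$ is restricted to a single $\phi$, one can take $H=C_\tau$ in every class, including for $B=\infty$.

**Proposition 3 (Oracle inequality and double robustness).** For sufficiently small $\tau$, uniformly in $B$, DRSearch satisfies
$$n\,\mathbb E(\widehat V-V^\pi)^2\le\sigma_B^2+C\tau+\frac{50W^2H}{n_1}+o(1).$$
If the logging model is wrong but the value model is correct, DRSearch is still consistent, provided the true importance ratio is at most $W$.

### 4.2 Intuitive Understanding of DRSearch

The optimal coefficients can have size $1/\theta$. A change of order $\theta$ in $\phi$ can then change the optimal control variate completely. The actions locate $\phi_\star$ only to within $n^{-1/2}$, so a plug-in method may have to wait until $n\approx\theta^{-2}$.

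The rewards can identify a good control variate much earlier. Selecting among $M$ candidates takes about $\log M$ samples. A weighting estimator cannot select on the rewards, and in the worst case needs about $M$ samples.

## 5 Theoretical Properties

From now on $W\ge16$, and $\Lambda$ exceeds a constant depending on $d,s,W$.

**Theorem 4 (Optimal burn-in).** Let $\mathsf H(\theta)=(d/s)\log(1/\theta)$ for the smooth class and $\mathsf H(\theta)=d\log\log(1/\theta)$ for the analytic class. For all sufficiently small $\theta$,
$$\frac{W^2\,\mathsf H(\theta)}{80\,\varepsilon}\le N(\theta)\le\frac{200\,W^2\,\mathsf H(\theta)}{\varepsilon}.$$
DRSearch attains the upper bound. The lower bound holds with two actions, a deterministic target policy and a constant value model. The burn-in is bounded independently of $\theta$ in the softmax class, and in every class if $\phi_\star$ is known.

The obstruction is present in a single fixed model. In the next result, the log-odds are a geometrically discounted sum of signals with an unknown discount.

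**Corollary 5 (No uniform attainment).** Let the contexts be finitely supported sequences with $\sum_k|x_k|\le1/4$. Let $\pi(1|x)=1$, $Q_\beta\equiv\beta$, and
$$\mu_\phi(1|x)=1-\mu_\phi(0|x)=\operatorname{expit}\Big(\alpha+\phi+\sum_{k\ge0}x_k\phi^k\Big),$$
where $\operatorname{expit}(\alpha-1/2)=1/W$. For every large $n$ and every estimator, this model has an instance in the analytic class, with positive angle, such that
$$\sigma_\star^2\le1/2\qquad\text{and}\qquad n\,\mathbb E(\widehat V-V^\pi)^2\ge W/16 .$$

In these instances IPW, least-squares DR and MRDR have population coefficients $|\beta|\le1$. Their asymptotic variances are thus at least $\sigma^2_{\sqrt W}$, which Proposition 3 attains uniformly without knowing $\phi_\star$. What cannot be guaranteed is the additional gain from joint optimization.

**Theorem 6 (Weighting estimators).** Let $L=\log(1/\theta)$, and let $c,C$ depend also on $\varepsilon$. For sufficiently small $\theta$,
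$$c\,\theta^{-\frac{2d}{s(d+2)}}\le N_{\rm lin}(\theta)\le L^4\,\theta^{-\frac{2d}{s(d+2)}}\qquad\text{(smooth)},$$
$$c\,(L/\log L)^d\le N_{\rm lin}(\theta)\le C\,(L/\log L)^d\qquad\text{(analytic)}.$$

## 6 A Logistic Example

Let $d\ge4$ be even, and let $x$ be uniform on the signed unit vectors $\pm e_1,\dots,\pm e_d$. Take two actions, with
$$\pi(1|x)=1,\qquad\mu_\phi(1|x)=\operatorname{expit}(\phi^\top x),\qquad Q_\beta=\beta_0+\beta_1\sum_jx_j .$$
Fix $\zeta\in\{\pm1\}^d$ with $\sum_j\zeta_j=0$, and set $\phi_\star=t\zeta$ with $0<t<1/4$. At $x=\pm e_j$, action $1$ has deterministic reward $\zeta_j\mu(1|x)$, and action $0$ has reward zero.

**Proposition 7 (Burn-in of DRUnknown).** This instance has angle at least $t/4$. If $n\to\infty$ and $nt^2\to0$, then $\sigma_\star^2\to1/4$, whereas DRUnknown satisfies
$$\liminf\, n\,\mathbb E(\widehat V-V^\pi)^2\ge\frac12-\frac1{4(d-1)} .$$
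Consequently, for such $d$ and $p,K\ge2$, its burn-in is $\Omega(\theta^{-2})$ in each of the three classes.

For comparison, IPW has limiting variance $1/2$ here, and the burn-in of DRSearch does not depend on $t$.

## 7 Conclusion

Each instance with positive angle eventually reaches the variance of DRUnknown. With a known logging policy, the waiting time can be bounded independently of the angle. With an estimated policy it cannot in general, but using the rewards to select the control variate reduces it from polynomial to logarithmic or doubly logarithmic. These orders are optimal.

## 8 Broader Impact

This work is theoretical. It cautions against planning sample sizes from an asymptotic variance when the two models are nearly collinear.

## A Missing Proofs

Throughout, $\delta=|\tilde\phi-\phi_\star|$ and $t_n=(\log n)^2/\sqrt n$. The derivative bounds give $|S_\phi|\le C$ and $|\mu_\phi/\mu_{\phi'}-1|\le C|\phi-\phi'|$.

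### A.1 Proof of Proposition 1

*The pilot.* The grid point nearest to $\phi_\star$ has pilot likelihood ratio at least $e^{-C}$ against $\phi_\star$, and hence so does $\tilde\phi$. If $|\phi-\phi_\star|>t_n$, Assumption 2 bounds the mean of the square root of this ratio at $\phi$ by $\exp(-n_0t_n^2/(2\Lambda))$. Markov's inequality and a union bound give
$$\mathbb P(\delta>t_n)\le Cn^d\exp\{-(\log n)^3/(2\Lambda)\}. \tag{2}$$

*A deterministic inequality.* We use the standard bound for gradient descent on squared loss (Cesa-Bianchi et al., 1996). Let $b_1=0$, $e_i=Y_i-b_i^\top X_i$ and $b_{i+1}=b_i+\gamma e_iX_i$, where $\gamma|X_i|^2\le\kappa$. Then for every $b$,
$$(1-\kappa)\sum_ie_i^2+\frac{|b_{n_1+1}-b|^2}{\gamma}\le\sum_i(Y_i-b^\top X_i)^2+\frac{|b|^2}{\gamma}. \tag{3}$$
Indeed, with $e_i'=Y_i-b^\top X_i$, the increment of $|b_i-b|^2/\gamma$ is at most $2e_i(e_i'-e_i)+\kappa e_i^2\le (e_i')^2-(1-\kappa)e_i^2$.

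Apply (3) to Step 4, with $b=0$, $\gamma=n^{-1/2}$ and $\kappa=Cn^{-1/2}$. For large $n$,
$$\sum_i\psi_i^2\le\sum_iy_i^2+C\sqrt n\le Cn,\qquad\Big|\sum_i\psi_i\tilde S_i\Big|^2\le Cn^{3/2}. \tag{4}$$

*Bias.* Let $\mathbb E_i$ condition on the pilot records, all contexts, and the records before $i$. If $a_i$ were drawn from $\tilde\mu$, the conditional mean of $\psi_i$ would be $V(x_i)$. Hence
$$\Delta_i:=\mathbb E_i\psi_i-V(x_i)=\mathbb E_i\big[\psi_i(1-\tilde\mu_i/\mu_i)\big]=(\phi_\star-\tilde\phi)^\top\mathbb E_i[\psi_i\tilde S_i]+O(\delta^2)\,\mathbb E_i|\psi_i| .$$
Given the pilot, the martingale $\sum_i(\psi_i\tilde S_i-\mathbb E_i[\psi_i\tilde S_i])$ has second moment at most $Cn$. By (2) and (4),
$$\mathbb E\Big(\sum_i\Delta_i\Big)^2\le C\,\mathbb E(\delta^2n^{3/2}+\delta^4n^2)=o(n),\qquad\mathbb E\sum_i|\Delta_i|\le Cn\,\mathbb E\delta=o(n).$$

*Variance.* Write
$$\sum_i(\psi_i-V^\pi)=\sum_i(V(x_i)-V^\pi)+\sum_i(\psi_i-\mathbb E_i\psi_i)+\sum_i\Delta_i .$$
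The first two sums are orthogonal. Since $(\mathbb E_i\psi_i)^2\ge V(x_i)^2-2|\Delta_i|$, their total second moment is at most
$$\mathbb E\sum_iy_i^2-n_1(V^\pi)^2+o(n)=O(n).$$
By Cauchy–Schwarz, adding the third sum changes the second moment by $o(n)$. Finally, $n_1/n\to1$. ∎

### A.2 Proof of Proposition 2

Clipping is a contraction, so a net of $\mathcal U$ yields a net of the clipped class. For a single $\phi$, the set $\mathcal U$ lies in a ball of radius $1/\tau$ and dimension at most $p+d$. This proves the last claim.

Partition $\Phi$ into cubes. On each cube, write $\rho_\phi=(\mu_0/\mu_\phi)\rho_0$, and replace $\mu_0/\mu_\phi$ and $S_\phi$ by their Taylor polynomials of degree $k$ about the center. If both pointwise errors are at most $\tau^2/(6B)$, then each $u\in\mathcal U$ is within $\tau/3$ of
$$\check u=A_\phi b,\qquad b=(\beta,c),\qquad\|\check u\|_n\le2/\tau .$$
Here $A_\phi$ is a linear map whose entries are polynomials in $\phi$ of degree at most $k$. All the $\check u$ from one cube lie in a subspace of dimension at most $(p+d)(k+1)^d$, which we call its *Taylor subspace*.

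*Smooth class.* Take $k=s-1$ and cubes of side $c(\tau^2/B)^{1/s}$. There are at most $C_\tau B^{d/s}$ cubes, and each needs at most $C_\tau$ net points.

*Analytic class.* By the derivative bounds, $\mu_0/\mu_\phi$ and $S_\phi$ extend to bounded holomorphic functions on polydiscs of radius $c$ around points of $\Phi$. With $C$ cubes, the Taylor error is at most $C2^{-k}$. Thus some $1\le k\le C_\tau\log(3B)$ suffices.

Fix a cube and use orthonormal coordinates for $\|\cdot\|_n$. Directions $\beta$ with $\|\rho_0Q_\beta\|_n=0$ do not affect $\check u$, so we may assume that $b$ ranges over a bounded set. For $\lambda>0$, put
$$\Pi_\phi=A_\phi(A_\phi^\top A_\phi+\lambda I)^{-1}A_\phi^\top .$$
Then $\|\check u-\Pi_\phi\check u\|_n\le\sqrt\lambda\,|b|/2$. Choose $\lambda$ to make this at most $\tau/6$. The matrix $\Pi_\phi$ has rank at most $p+d$, operator norm at most one, and Frobenius norm at most $R=\sqrt{p+d}$. Its entries are ratios of polynomials of degree at most $2k(p+d)$, with a common positive denominator.

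We count these matrices by random separation, in the manner of Dudley (1978). Suppose that $M$ of them are pairwise $\tau^2/12$-separated in Frobenius norm. Any two of the lifted vectors $(\Pi_\phi,R)$ make an angle whose sine is at least $\tau^2/(24R)$. A Gaussian linear form therefore gives them opposite signs with probability at least some $c_\tau>0$. By a union bound, some $J=d+\lceil2\log M/c_\tau\rceil$ linear forms give all $M$ vectors distinct sign patterns with no zero entry.

After clearing the denominator, these are sign patterns of polynomials in $\phi$. Warren (1968) proved that $J\ge d$ polynomials of degree at most $k'$ in $d$ variables have at most $(4ek'J/d)^d$ such patterns. Therefore
$$\log M\le d\log k+d\log J+C\le d\log k+\tfrac12\log M+C_\tau .$$

Take a maximal separated family. Each $\check u$ is within $\tau/3$ of the ball of radius $2/\tau$ in the range of one of its members. Each such ball has a $\tau/3$-net of size $C_\tau$. Hence $\log|\mathcal N|\le2d\log k+C_\tau$.

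*Softmax class.* Comparing $u_{\beta,c,\phi}(x,a)$ with a threshold takes a number of arithmetic operations and exponentials bounded in terms of $K,d,p$. For classes computed in this way, the pseudo-dimension is bounded in terms of the numbers of parameters and operations (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). Clipping does not increase it. Under any probability measure, a bounded class has $L^2$ covering numbers bounded in terms of its range, its pseudo-dimension and the radius (Haussler, 1995). ∎

### A.3 Proof of Proposition 3

Let $u^*=u_{\beta^*,c^*,\phi_\star}$ attain $\sigma_B^2$. Comparison with the zero control variate gives $\|u^*\|\le2\sqrt W$. Thus $\|c^{*\top}S\|\le B+2\sqrt W$, and the information bound gives $|c^*|\le CB$. Since $\mathbb E\|u\|_n^2\le C\|u\|^2$ for fixed $u$, Markov's inequality shows that $\mathbb P(u^*\notin\mathcal U)\le C\tau^2$ for small $\tau$.

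Put $f=\rho Q-V(x)$, so that $|f|\le2W$. Let $y^\circ(u)=\rho r-u+\mathbb E[u|x]$. For every $u$,
$$\mathbb E[y^\circ(u)^2|x]\le V(x)^2+\mathbb E[\rho^2(r-Q)^2|x]+\mathbb E[(f-u)^2|x]. \tag{5}$$
Equality holds when $\mathbb E[u|x]=0$. At $u^*$, both sides therefore have mean $\sigma_B^2+(V^\pi)^2$. Clipping $u$ can only reduce the right side.

Let $\hat u\in\mathcal N$ be nearest to $[u^*]$. It depends only on the contexts, and $\mathbb E\|\hat u-[u^*]\|_n\le C\tau$. Also, $|y_i(\hat u)-y_i^\circ(\hat u)|\le C\delta$. Applying (5) conditionally on the contexts gives
$$\frac1{n_1}\mathbb E\sum_iy_i(\hat u)^2\le\sigma_B^2+(V^\pi)^2+C\tau+o(1). \tag{6}$$

We have $|y_i(u)|\le5W$ on $\mathcal N$, and $y\mapsto e^{-y^2/(50W^2)}$ is concave on this range. Applying Jensen's inequality to the total weight at each step gives the usual aggregation bound (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2):
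$$\sum_iy_i^2\le\sum_iy_i(\hat u)^2+50W^2\log|\mathcal N| .$$
Proposition 1 now proves the inequality for $\bar\psi$.

The summands of $\widehat V_0$ are bounded, and their bias given the pilot is $O(\delta)$. By (2) and Hoeffding's inequality, the interval in Step 5 contains $V^\pi$ with probability $1-o(1/n)$. On that event Step 5 cannot increase the error. Otherwise the error is bounded. The inequality therefore holds for DRSearch.

Finally, suppose that only the value model is correct. The clipped least-squares fit $\check Q$ converges to $Q$ in $L^2$, in probability. The conditional bias of $\widehat V_0$ is at most $2W\|\check Q-Q\|$, and its conditional variance is $O(1/n)$. Thus $\widehat V_0$ is consistent, and so is DRSearch. ∎

### A.4 Proof of Theorem 4 and Corollary 5

**Upper bounds.** Choose $B$ as in (1), and choose $\tau$ with $C\tau\le\varepsilon/4$ in Proposition 3. For $n\ge200W^2\mathsf H(\theta)/\varepsilon$, Proposition 2 gives $50W^2H/n_1\le\varepsilon/2+o(1)$ as $\theta\to0$. This proves the upper bound.

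For the softmax class, use $B=\infty$. If $\phi_\star$ is known, use $B=\infty$ and $\tilde\phi=\phi_\star$, and restrict $\mathcal U$ to $\phi_\star$. In both cases $H=C_\tau$.

**A formula for two actions.** Suppose that $a\in\{0,1\}$ and $\pi(1|x)=1$. Write $\mu=\mu(1|x)$, evaluate $Q$ and $Q_\beta$ at action $1$, and let $\ell_x(\phi)$ be the log-odds. Then
$$u_{\beta,c,\phi_\star}=(a-\mu)\big(Q_\beta/\mu+c^\top\nabla\ell_x(\phi_\star)\big). \tag{7}$$
For given $\beta$, the smallest numerator in the definition of the angle is the smallest norm of (7) over $c$.

**The hard instances.** Fix $q\in(0,1/2]$. Constants in the rest of this proof may depend on $q$. Let $m=\lceil4nq/W\rceil$, and let $z^1,\dots,z^M\in\{\pm1\}^m$ be sign vectors. Put
$$J=\lceil M^{1/d}\rceil,\qquad h=\frac{10^{-4}}{dJ\sqrt n},$$
and choose distinct points $\phi^1,\dots,\phi^M$ of the grid $h\{0,\dots,J-1\}^d$. We need functions $R_1,\dots,R_m$ with
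$$R_i(\phi^j)=0,\qquad\nabla R_i(\phi^j)=z_i^je_1 . \tag{8}$$

*Smooth class.* Fix a $C^\infty$ function $\chi$ supported in $(-1/2,1/2)^d$, with $\chi(0)=0$ and $\nabla\chi(0)=e_1$. Set
$$R_i(\phi)=\sum_jz_i^j\,h\,\chi\big((\phi-\phi^j)/h\big),\qquad\eta=ch^s .$$
For small $c$, all derivatives of $\eta R_i$ of orders $0,\dots,s+1$ are at most $1/4$ in absolute value.

*Analytic class.* Let $P_j$ be the tensor-product Lagrange polynomial that equals one at $\phi^j$ and zero at the other grid points. Set
$$R_i(\phi)=\sum_jz_i^j(\phi_1-\phi_1^j)P_j(\phi)^2,\qquad\eta=\frac{(h/2)^{2dJ}}{8M}.$$
On the complex unit polydisc, $|P_j|\le(2/h)^{dJ}$, so $|\eta R_i|\le1/4$.

Both constructions satisfy (8). Take $\alpha$ as in Corollary 5 and $Q_\beta\equiv\beta$, padding with zero features if $p>1$. There are two kinds of context.

- *Anchor* $l\in\{1,\dots,d\}$ has probability $(1-q)/d$ and log-odds $\alpha+\phi_l$.
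- *Rare context* $i\in\{1,\dots,m\}$ has probability $q/m$ and log-odds $\alpha+\phi_1+\eta R_i(\phi)$.

In instance $j$ we have $\phi_\star=\phi^j$. Action $1$ in rare context $i$ has reward $z_i^j$, and all other rewards are zero. Thus $V^\pi=(q/m)\sum_iz_i^j$.

**Membership in the classes.** All log-odds lie within $1/2$ of $\alpha$, which gives Assumption 1. The anchors give Assumption 2. In the smooth case, the chain rule gives the derivative bounds. In the analytic case, $|\operatorname{Im}\ell_x|\le5/4$ on the unit polydisc, so $1+e^{\pm\ell_x}$ has real part above one. The log-probabilities are then bounded and holomorphic, and Cauchy's estimates apply.

**The benchmark and the angle.** By (8), anchor $1$ and all rare contexts have the same propensity $\bar\mu\le1/2$ in instance $j$. The bracket in (7) equals $\beta/\bar\mu+c_1$ at anchor $1$ and $\beta/\bar\mu+c_1(1+\eta z_i^j)$ at rare context $i$.

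Choose $\beta=-1/\eta$ and $c_1=1/(\bar\mu\eta)$, and use $c_2,\dots,c_d$ to cancel the other anchors. The bracket is then $Q/\mu$ everywhere, so $\rho r-u=Q$. Hence
$$\sigma_\star^2\le q. \tag{9}$$

For any real $v$ and sign $z$, we have $(1-v)^2+(1-v(1+\eta z))^2\ge\eta^2/5$. Apply this to (7) with $\beta=1$, and use $\|\rho\|^2\le W$. The squared angle is at least $\min\{q,1/(2d)\}\,\eta^2/(5W)$. All instances therefore have angle at least a number $\theta_n>0$ satisfying
$$\frac1{\theta_n}\le C(J\sqrt n)^s\ \ \text{(smooth)},\qquad\log\frac1{\theta_n}\le CJ\log(nJ)\ \ \text{(analytic)}. \tag{10}$$

**The risk.** Call the list of contexts and actions the *design*. Let $\mathbb P^\circ$ be its law when every propensity equals $\mu^\circ=\operatorname{expit}(\alpha)\le1.65/W$. Group the rare contexts with anchor $1$, and let $T_l$ be the sum of $a-\mu^\circ$ over the records in group $l$.

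By Markov's inequality, the event $E=\{\sum_l|T_l|\le50d\sqrt n\}$ has $\mathbb P^\circ(E)\ge0.99$. The log-likelihood ratio of the design under instance $j$ against $\mathbb P^\circ$ is at least
$$\sum_l\phi_l^jT_l-\frac n8\max_l(\phi_l^j)^2 .$$
On $E$, the likelihood ratio is therefore at least $0.99$, simultaneously for all $j$.

Let $U$ count the rare contexts never observed with action $1$. Since $\mathbb E^\circ(m-U)\le nq\mu^\circ\le0.42m$, we have $\mathbb E^\circ[U\mathbf 1_E]\ge0.57m$.

Now let the $z^j$ run over all $M=2^m$ sign vectors. For a fixed design, an estimator does not depend on the $U$ unseen signs. Its squared error, averaged over $j$, is thus at least $q^2U/m^2$. For large $n$ it follows that
$$\max_j\ n\,\mathbb E_j(\widehat V-V^\pi)^2\ge\frac{0.56\,nq^2}{m}\ge\frac{qW}8. \tag{11}$$

**Conclusion.** Take $q=20\varepsilon/W$. By (9) and (11), some instance has scaled risk exceeding $\sigma_\star^2$ by at least $qW/16>\varepsilon$. Here $m=\lceil80\varepsilon n/W^2\rceil$. In both classes, (10) gives
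$$\mathsf H(\theta_n)\le m\log2+O(\log n)\le80\varepsilon n/W^2$$
for large $n$. Given a small $\theta$, take $n=\lfloor W^2\mathsf H(\theta)/(80\varepsilon)\rfloor$. Then $\theta_n\ge\theta$, so $N(\theta)>n$.

For Corollary 5, use the analytic construction with $d=1$ and $q=1/2$. Identify the anchor with the zero sequence, and rare context $i$ with the coefficient sequence of $\eta R_i$. Decrease $\eta$ until these sequences have $\ell^1$ norm at most $1/4$. Then (9) and (11) give the claim. ∎

### A.5 Proof of Theorem 6

**Lower bounds.** In Section A.4, let $M\le2m$ be the least power of two above $m$. Take the $z^j$ to be the rows of a Sylvester–Hadamard matrix of order $M$, restricted to $m$ nonconstant columns. Their first and second moments equal those of a uniform sign vector.

Fix the resulting model and a design. The squared error of a weighting estimator is a quadratic polynomial in the reward vector $z$. Its average over the $z^j$ therefore equals its average over $\{\pm1\}^m$, which is at least $q^2U/m^2$. Thus (11) still holds.

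Now $J\le Cn^{1/d}$. By (10), $1/\theta_n\le Cn^{s(d+2)/(2d)}$ in the smooth class, and $\log(1/\theta_n)\le Cn^{1/d}\log n$ in the analytic class. Taking $q=20\varepsilon/W$ and solving for $n$ gives both lower bounds.

**Upper bounds.** Let $B=\sqrt W/\theta$. We first choose subspaces of total dimension at most $D$, as in Section A.2.

- In the smooth class, take the Taylor subspaces of all cubes within distance $t_n$ of $\tilde\phi$. Then $D=C_\tau(1+t_nB^{1/s})^d$ suffices.
- In the analytic class, take one Taylor subspace, centered at $\tilde\phi$. Within distance $t_n$, the error at degree $k$ is at most $(Ct_n)^{k+1}$. Then $D=C_\tau(1+\log B/\log n)^d$ suffices.

With probability at least $1-C\tau^2-o(1)$, we have $u^*\in\mathcal U$ and $\delta\le t_n$. On this event, one of the subspaces contains a $\check u$ with $\|\check u-u^*\|_n\le\tau$ and $\|\check u\|_n\le2/\tau$. Off the event, set $\check u=0$.

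Let the vector $Z(x,a)$ list the values of an orthonormal basis of each subspace. Then $\check u=b^\top Z$ for some $|b|\le2/\tau$. The set $G=\{|Z|^2\le D/\tau\}$ satisfies $\|\mathbf 1_{G^c}\|_n^2\le\tau$.

Replace Step 3 by the recursion in (3), with
$$Y_i=\tilde\rho_ir_i,\qquad X_i=(Z\mathbf 1_G)(x_i,a_i)-\sum_a\tilde\mu(a|x_i)(Z\mathbf 1_G)(x_i,a),\qquad\gamma=\frac{\tau^2}{4D},$$
and let $y_i$ be its residuals. Keep Step 4 and omit Step 5. The result is linear in the rewards.

Since $\gamma|X_i|^2\le\tau$, applying (3) at $0$ and at $b$ gives $\sum_iy_i^2\le2W^2n$ and
$$\sum_iy_i^2\le\sum_iy_i(\check u\mathbf 1_G)^2+C\tau n+16D/\tau^4 .$$
Pointwise, $(f-\check u\mathbf 1_G)^2\le(f-\check u)^2+4W^2\mathbf 1_{G^c}$. Replacing $\tilde\phi$ by $\phi_\star$ in the definition of $y_i(\cdot)$ changes $y_i(\check u\mathbf 1_G)$ by at most $C\delta/\tau$ in conditional root mean square over $i$. Hence (5) yields (6) with $\check u\mathbf 1_G$ in place of $\hat u$. By Proposition 1,
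$$n\,\mathbb E(\bar\psi-V^\pi)^2\le\sigma_\star^2+C\tau+\frac{16D}{\tau^4n_1}+o(1).$$

Fix $\tau$ with $C\tau\le\varepsilon/2$. It remains to make $D/n$ a small enough constant. In the smooth class,
$$D/n\le C_\tau\big(n^{-1}+\theta^{-d/s}(\log n)^{2d}\,n^{-1-d/2}\big),$$
which tends to zero as $\theta\to0$, uniformly over $n\ge L^4\theta^{-2d/(s(d+2))}$. In the analytic class, $n\ge C(L/\log L)^d$ suffices for large $C$. ∎

### A.6 Proof of Proposition 7

We use (7). The functions $c^\top x$ are exactly the odd functions on $\{\pm e_j\}$. Since $1/\mu_\phi=1+e^{-\phi^\top x}$, the even part of $Q_\beta/\mu_\phi$ at $\pm e_j$ is
$$\beta_0(1+\cosh\phi_j)-\beta_1\sinh\phi_j . \tag{12}$$

At $\phi_\star=t\zeta$, the weight $\mu(1-\mu)$ is constant and at least $1/5$. The squared numerator of the angle is therefore at least $t^2|\beta|^2/5$, while $\|\rho Q_\beta\|^2\le3|\beta|^2$. So the angle is at least $t/4$. By (12), the bracket in (7) can equal $Q/\mu=\zeta_j$. Hence $\sigma_\star^2=\operatorname{Var}Q\to1/4$.

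Let $\hat\phi$ be the maximum likelihood estimate, which is interior with probability tending to one. Write $\hat\mu=\mu_{\hat\phi}(1|x)$, and let $\mathbb P_n$ denote the sample average. The estimating equation of Lee and Paik is the normal equation for the quadratic form
$$v\mapsto\frac{v_1^2}{\hat\mu}+\frac{v_0^2}{1-\hat\mu}-(v_1+v_0)^2=\hat\mu(1-\hat\mu)\Big(\frac{v_1}{\hat\mu}-\frac{v_0}{1-\hat\mu}\Big)^2 .$$
It thus regresses $ar/\hat\mu^2$ on the functions $Q_\beta/\hat\mu+c^\top x$, with weights $\hat\mu(1-\hat\mu)$. Call the fit $\hat h$. The likelihood equation $\mathbb P_n[(a-\hat\mu)x]=0$ shows that DRUnknown equals
$$\mathbb P_nQ+\mathbb P_n\big[(a-\hat\mu)(Q/\hat\mu-\hat h)\big].$$

Suppose that $nt^2\to0$. The central limit theorem and the likelihood equation give, jointly,
$$\sqrt n\,\hat\phi\Rightarrow Z,\qquad\Big(\sqrt n\,\mathbb P_n\big[(a-\hat\mu)\mathbf 1\{x=\pm e_j\}\big]\Big)_j\Rightarrow G,\qquad\sqrt n(\mathbb P_nQ-V^\pi)\Rightarrow G_0 .$$
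The limits are centered Gaussians with covariances $4dI$, $I/(4d)$ and $1/4$. In the second limit, $\hat\mu$ can be replaced by $\mu$, because $\hat\mu-\mu$ is odd and $O_p(n^{-1/2})$. The three limits are independent, because $(a-\mu)x$, $(a-\mu)\mathbf 1\{x=\pm e_j\}$ and $Q$ are uncorrelated.

The regression weights become uniform over contexts, and the mean response at $\pm e_j$ tends to $\zeta_j$. By (12), the regression space converges to the sum of the odd functions and the even functions spanned by $\mathbf 1$ and $Z$. These two vectors are almost surely linearly independent. Let $P$ be the projection onto their span in $\mathbb R^d$. The sum of $a-\hat\mu$ at each context is $O_p(\sqrt n)$, so the continuous mapping theorem gives
$$\sqrt n(\widehat V-V^\pi)\Rightarrow G_0+G^\top(I-P)\zeta .$$

Since $\zeta\perp\mathbf 1$ and $Z$ is isotropic, $\mathbb E|P\zeta|^2=d/(d-1)$. The limit therefore has second moment $\frac12-\frac1{4(d-1)}$, and Fatou's lemma gives the stated bound. It exceeds $\lim\sigma_\star^2$ by at least $1/6>\varepsilon$.

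If the burn-in were $o(\theta^{-2})$ along a sequence $\theta\to0$, we could take $t=4\theta$ and choose $n\to\infty$ beyond the burn-in with $nt^2\to0$. This contradicts the bound just proved. ∎

## B Limitations

The upper bounds are proved for contextual bandits with linear value models. The lower bounds extend to any horizon by appending steps with one action and no reward, but we do not prove matching bounds for general Markov decision processes.

The rates are sharp as $\theta\to0$ with the other constants fixed, and the terms independent of $\theta$ are not optimized. The lower bound for all estimators matters only at very small angles. The polynomial gap for DRUnknown is the effect more likely to be seen in practice. We make no claim that the net in DRSearch can be computed efficiently.
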